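# How Much Can Kernel Regression Unlearn? Sharp Limits on the Learnability of Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The learnability of a target function is its normalized inner product with the mean kernel regression predictor. Simon, Dickens and DeWeese proved that the learnability of a kernel eigenfunction lies in $[0,1]$ and never decreases as data are added. We determine how far both facts extend to other targets, for i.i.d. inputs, any kernel with $K(x,x)\le 1$, and any fixed ridge $\delta>0$. We first show that their approximate formula for the mean predictor becomes exact when its scalar effective ridge is replaced by a decreasing sequence of operators. This yields the optimal range of learnability, $\frac12\pm\frac{1+2\delta}{4\sqrt{\delta(1+\delta)}}$. Our main result is that the worst-case total learnability lost over $J$ increases in sample size has exact order

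$$J^{\frac{2}{\pi}\arctan(1/\sqrt\delta)} .$$

The upper bound is independent of the spectrum, the input distribution and the sample sizes. The lower bound is attained by kernels on finite domains. Consequently, at fixed ridge, the bias can rise by a given fraction of the target's norm only a bounded number of times.

## 1. Introduction

Kernel ridge regression computes the posterior mean of a Gaussian process, and its ridgeless limit describes infinitely wide neural networks (Jacot et al., 2018). Its generalization is often predicted from the kernel's eigensystem (Bordelon et al., 2020). Simon, Dickens and DeWeese (2021), hereafter SDD, organized these predictions around the *learnability* of a target.

In their approximate theory (Theorem 4.1), each eigenmode has learnability $\lambda_i/(\lambda_i+C)$, where $C$ decreases with the sample size. The learnability of any other target is an average of these numbers, so it rises monotonically within $[0,1]$. Their exact theory (Lemma 3.1) confirms boundedness and monotonicity for eigenfunctions. Their Appendix D.1 records that an earlier version wrongly asserted both properties for all targets.

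This leaves three questions. (a) What part of the approximate formula is exactly true? (b) How far outside $[0,1]$ can learnability go? (c) How much of what has been learned can be lost by adding data, and how often?

### 1.1. Summary of Paper

We answer all three for bounded kernels, i.i.d. inputs and a fixed positive ridge. Theorem 3.1 gives an exact formula for the mean predictor in terms of a monotone, operator-valued effective ridge. Theorem 3.2 deduces the range of learnability and the worst-case bias, with optimal constants.

Theorem 3.3 is the main result. For eigenfunctions, the total loss of learnability over $J$ increases in sample size is zero. For general targets, boundedness alone would permit a loss of order $J$. The true worst case is a fractional power of $J$, and the power is determined by the ridge. Section 4 describes the matching construction.

### 1.2. Related Work

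Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) justify the scalar approximation under concentration assumptions on the features. We make no such assumptions.

The two-sided bound in Theorem 3.1 is an operator form of the Gaussian process bounds of Opper & Vivarelli (1999) and Ferrari-Trecate et al. (1999), both reviewed by Sollich & Halees (2002). Our monotonicity proof uses the variance drop of Hoeffding (1948), which also underlies the monotonicity of entropy (Artstein et al., 2004).

Leave-one-out arguments (Zhang, 2003; Mourtada & Rosasco, 2022) bound the root mean squared error, and hence the bias, by $(1+1/\delta)\|f\|$. For the bias we obtain the optimal factor, which is asymptotic to $1/(2\sqrt\delta)$ at small ridge.

Learning curves can be nonmonotone (Loog et al., 2019; Viering & Loog, 2023) and can have many descents (Liang et al., 2020; Chen et al., 2021). We know of no earlier bound, uniform over kernels and distributions, on how often the mean predictor can oscillate.

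Our examples use the observation that high-dimensional feature components turn regression into weighted least squares (Shamir, 2022). The upper bound is a multiplier argument in the spirit of Zames & Falb (1968). The power weights in both bounds come from the theory of conditional bases and prediction (Babenko, 1948; Helson & Szegő, 1960).

## 2. Theoretical Setup

### 2.1. Setting

Let $(\mathcal X,\mu)$ be a probability space. Let $K(x,y)=\langle\psi(x),\psi(y)\rangle$, where $\psi$ is a measurable map into a separable real Hilbert space and $K(x,x)\le1$. Given i.i.d. inputs $D=(x_1,\dots,x_n)$ and a target $f\in L^2(\mu)$, the predictor is

$$\hat f(x)=K(x,D)\,\big(K(D,D)+\delta I\big)^{-1}f(D).$$

The ridge $\delta>0$ does not vary with $n$. Independent sampling corresponds to the large-domain limit of the model in SDD.

We write $\Lambda$ for the kernel's integral operator on $L^2(\mu)$, and set

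$$\tau=1+\delta,\qquad \kappa=\tau/\delta .$$

The symbols $c_\delta,C_\delta$ denote positive constants that depend only on $\delta$ and may change between lines.

### 2.2. Learnability and Unlearning

The mean learning transfer operator and the learnability are

$$T_nf=\mathbb E_D\hat f,\qquad \mathcal L_n(f)=\frac{\langle f,T_nf\rangle}{\|f\|^2}.$$

Conditionally centered label noise changes neither. We measure worst-case unlearning, and the worst-case movement of the mean predictor, by

$$B_\delta(J)=\sup\sum_{j=1}^J\big(\mathcal L_{n_{j-1}}(f)-\mathcal L_{n_j}(f)\big)_+,\qquad
M_\delta(J)=\sup\sum_{j=1}^J\|T_{n_j}f-T_{n_{j-1}}f\|^2 .$$

Both suprema range over all domains, distributions and kernels as above, all unit-norm targets, and all sample sizes $1\le n_0<\dots<n_J$.

## 3. Exact Theoretical Results

All proofs are in the appendices.

**Theorem 3.1** (Operator-valued effective ridge). *In the setting of Section 2.1, there are self-adjoint operators on $L^2(\mu)$, independent of the target, such that*

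$$(1+\delta)I\succeq N_1\succeq N_2\succeq\cdots\succeq\delta I
\qquad\text{and}\qquad
T_n=\Lambda\,(\Lambda+N_n/n)^{-1}. \tag{1}$$

The approximation of SDD replaces $N_n/n$ by a scalar. For an eigenfunction, Equation 1 gives $\mathcal L_n(\phi_i)=\lambda_i\langle\phi_i,(\Lambda+N_n/n)^{-1}\phi_i\rangle$, which recovers boundedness and monotonicity. Other targets behave differently because $N_n$ need not commute with $\Lambda$.

**Theorem 3.2** (Range of learnability). *Let $\gamma=\frac{1+2\delta}{2\sqrt{\delta(1+\delta)}}$. In the setting of Section 2.1, every $n\ge1$ and every nonzero $f$ satisfy*

$$\frac{1-\gamma}{2}\le\mathcal L_n(f)\le\frac{1+\gamma}{2},\qquad \|f-T_nf\|\le\gamma\|f\|.$$

*For every $\delta>0$, none of the three constants can be improved uniformly over problems and sample sizes. Both ends of the interval are approached by $\pm1$-valued targets on finite domains.*

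Since $\gamma>1$, negative learnability occurs at every ridge. At $\delta=1/3$, the optimal interval is $[-1/8,\,9/8]$.

**Theorem 3.3** (The unlearning exponent). *Let $\nu=\frac2\pi\arctan(1/\sqrt\delta)$. For every $\delta>0$ and $J\ge1$,*

$$c_\delta J^\nu\le B_\delta(J)\le C_\delta J^\nu,\qquad c_\delta J^\nu\le M_\delta(J)\le C_\delta J^\nu .$$

*The lower bounds hold already on finite domains.*

The ridges $\delta=3,\,1,\,1/3$ give $\nu=1/3,\,1/2,\,2/3$. No ridge makes the total unlearning uniformly bounded, but every positive ridge makes it sublinear. Sublinearity limits the number of reversals of a given size.

**Corollary 3.4** (Counting reversals). *In the setting of Section 2.1, let $\|f\|=1$, and consider intervals of sample sizes with disjoint interiors.*

*(a) At most $C_\delta\,\epsilon^{-1/(1-\nu)}$ of them can each show a fall in learnability of at least $\epsilon$. No smaller exponent is valid uniformly over problems.*

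*(b) At most $C_\delta\,\epsilon^{-2/(1-\nu)}$ of them can each show a rise in the bias $\|f-T_nf\|$ of at least $\epsilon$.*

## 4. Extremal Examples

### 4.1. Kernel Regression as a Sequence of Oblique Projections

Equation 1 shows that additional data have two effects. They make smaller eigenvalues visible, and they reduce the effective noise $N_n$. These effects can be scheduled independently.

For subspaces $U,V$ of a finite-dimensional Euclidean space $E$, let $N^U$ act as $\delta$ on $U$ and as $\tau$ on $U^\perp$. Define the oblique projection

$$\Pi(V,U)F=\arg\min_{v\in V}\ \big\langle F-v,\,(N^U)^{-1}(F-v)\big\rangle .$$

**Proposition 4.1** (Realization). *Let $V_0\subseteq\dots\subseteq V_J$ and $U_0\subseteq\dots\subseteq U_J$ be subspaces of $E$, and let $\epsilon>0$. There are a finite probability space, a kernel with $K(x,x)\le1$, a linear isometry $\iota:E\to L^2(\mu)$, and sample sizes $n_0<\dots<n_J$ such that*

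$$\|T_{n_j}\iota-\iota\,\Pi(V_j,U_j)\|\le\epsilon\qquad(0\le j\le J).$$

### 4.2. A Target That Is Repeatedly Unlearned

The lower bound in Theorem 3.3 has four steps.

1. We use a fractional difference operator of order $\nu$ to define a Gram matrix. The definition of $\nu$ is what makes this matrix positive semidefinite.
2. The triangular form of the operator produces two chains of subspaces.
3. We enlarge the chains alternately. The optimal value of a least squares problem then moves by a constant in each of $J$ rounds, although its data have squared norm only $O(J^{1-\nu})$.
4. We normalize, convert this value into a learnability by adding one coordinate, and apply Proposition 4.1.

## 5. Conclusions

For bounded kernels at fixed ridge, the boundedness and monotonicity of eigenfunction learnability have sharp replacements that hold for all targets. Learnability stays in an explicit interval slightly larger than $[0,1]$ at moderate ridge, and its worst-case total decline over $J$ steps has order $J^\nu$. Both guarantees degenerate as $\delta\to0$.

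These results concern the mean predictor and do not address its variance. The extremal kernels are designed for the purpose, and we have not bounded their sample sizes in terms of $J$. It remains open how much unlearning a prescribed kernel, such as a neural tangent kernel, can exhibit.

## References

Artstein, S., Ball, K., Barthe, F., and Naor, A. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*, 2004.

Babenko, K. I. On conjugate functions. *Doklady Akad. Nauk SSSR*, 1948.

Bordelon, B., Canatar, A., and Pehlevan, C. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.

Chen, L., Min, Y., Belkin, M., and Karbasi, A. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

Cheng, C. and Montanari, A. Dimension free ridge regression. *Ann. Statist.*, 2024.

Ferrari-Trecate, G., Williams, C. K. I., and Opper, M. Finite-dimensional approximation of Gaussian processes. *NIPS 11*, 1999.

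Helson, H. and Szegő, G. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 1960.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Liang, T., Rakhlin, A., and Zhai, X. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.

Loog, M., Viering, T., and Mey, A. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.

Misiakiewicz, T. and Saeed, B. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

Mourtada, J. and Rosasco, L. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.

Opper, M. and Vivarelli, F. General bounds on Bayes errors for regression with Gaussian processes. *NIPS 11*, 1999.

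Shamir, O. The implicit bias of benign overfitting. *COLT*, 2022.

Simon, J. B., Dickens, M., and DeWeese, M. R. A theory of the inductive bias and generalization of kernel regression and wide neural networks. arXiv:2110.03922, 2021. Statement numbers refer to the version with this title.

Sollich, P. and Halees, A. Learning curves for Gaussian process regression: Approximations and bounds. *Neural Computation*, 2002.

Viering, T. and Loog, M. The shape of learning curves: A review. *IEEE TPAMI*, 2023.

Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

## A. Proofs: Universal Bounds

### A.1. Proof of Theorem 3.1 (Operator-Valued Effective Ridge)

Call $w\in L^2(\mu^n;\mathbb R^n)$ a *rule*. It is *unbiased for* $g\in L^2(\mu)$ if

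$$\mathbb E\sum_a w_a(D)\,h(x_a)=\langle g,h\rangle\quad\text{for all }h\in L^2(\mu).$$

By the Riesz representation theorem, each rule is unbiased for exactly one $g$, which depends linearly and continuously on $w$. Put $m_g=\mathbb E[g(x)\psi(x)]$, so that $\|m_g\|^2=\langle g,\Lambda g\rangle$. Define

$$\operatorname{cost}(w)=\mathbb E\Big\|\sum_a w_a\psi(x_a)-m_g\Big\|^2+\delta\,\mathbb E\|w\|^2 .$$

This is a bounded, coercive quadratic form in $w$. The rule $w_a=g(x_a)/n$ is unbiased for $g$. The minimum cost among rules unbiased for $g$ is therefore attained, and it is a quadratic form in $g$. Write it as $\langle g,N_ng\rangle/n$.

**Bounds.** The rule $w_a=g(x_a)/n$ has cost at most $\tau\|g\|^2/n$, so $N_n\preceq\tau I$. Taking $h=g$ in the definition of unbiasedness and applying Cauchy–Schwarz gives $\mathbb E\|w\|^2\ge\|g\|^2/n$. Hence $N_n\succeq\delta I$.

**Formula.** Fix $h$. Then $\langle h,\hat f\rangle=\sum_a w^*_af(x_a)$, where $w^*=(K(D,D)+\delta I)^{-1}(\Lambda h)(D)$. For each $D$, this vector minimizes

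$$\Big\|m_h-\sum_aw_a\psi(x_a)\Big\|^2+\delta\|w\|^2,$$

so the rule $w^*$ minimizes the expectation of this expression. For a rule unbiased for $g$, that expectation is $\|m_h-m_g\|^2+\operatorname{cost}(w)$. Thus $w^*$ is unbiased for the minimizer of

$$g\mapsto\langle h-g,\Lambda(h-g)\rangle+\langle g,N_ng\rangle/n,$$

which is $g=(\Lambda+N_n/n)^{-1}\Lambda h$. The resulting identity $\langle h,T_nf\rangle=\langle g,f\rangle$ proves the formula.

**Monotonicity.** Take an optimal $n$-point rule for $g$. Given $n+1$ points, apply it to each subsample that omits one point $b$, and average the $n+1$ results. The average is unbiased for $g$.

Each new weight is a sum of $n$ terms divided by $n+1$. By Cauchy–Schwarz, the ridge part of the cost is multiplied by at most $n/(n+1)$.

Let $Z_b$ be the centered vector $\sum_a w_a\psi(x_a)-m_g$ for the subsample omitting $b$. In its orthogonal Hoeffding decomposition $Z_b=\sum_AZ_{b,A}$, only nonempty index sets $A$ with $b\notin A$ occur. Each $A$ occurs for at most $n$ values of $b$, so

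$$\mathbb E\Big\|\sum_bZ_b\Big\|^2\le n\sum_b\mathbb E\|Z_b\|^2 .$$

The variance part of the cost is therefore also multiplied by at most $n/(n+1)$. Hence $N_{n+1}\preceq N_n$. ∎

### A.2. Proof of the Bounds in Theorem 3.2

Write $N=N_n$. For $t\in[\delta,\tau]$ we have $t+\delta\tau/t\le\delta+\tau$. Applying this to $N$ and using the arithmetic–geometric mean inequality gives Kantorovich's inequality,

$$\|N^{1/2}v\|\,\|N^{-1/2}v\|\le\gamma\|v\|^2. \tag{2}$$

By Equation 1, $T_n=N^{1/2}PN^{-1/2}$, where $P=S(S+I)^{-1}$ and $S=nN^{-1/2}\Lambda N^{-1/2}$. Since $0\preceq P\preceq I$,

$$|2\mathcal L_n(f)-1|\,\|f\|^2=\big|\langle N^{1/2}f,(2P-I)N^{-1/2}f\rangle\big|\le\gamma\|f\|^2 .$$

For the bias, put $v=(I-P)N^{-1/2}f$. Then $\|v\|^2\le\langle v,N^{-1/2}f\rangle\le\|N^{-1/2}v\|\,\|f\|$. Combining this with Equation 2 gives $\|f-T_nf\|=\|N^{1/2}v\|\le\gamma\|f\|$. ∎

### A.3. Fractional Differences

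For $0<t<1$, write $(1-\zeta)^t=1-\sum_{k\ge1}c_k\zeta^k$. The coefficients are positive, they sum to one, and $c_1=t$. For finitely supported sequences $a,b$, indexed by $\mathbb Z$ and valued in a real Hilbert space, define

$$[a,b]_t=\sum_{k\ge1}c_k\sum_j\langle a_j,b_j-b_{j+k}\rangle .$$

Shifting an index gives

$$[a,b]_t=\frac12\sum_{j<l}c_{l-j}\Big(\langle a_j,b_j\rangle+\langle a_l,b_l\rangle-2\langle a_j,b_l\rangle\Big). \tag{3}$$

Let $\hat a(\theta)=\sum_ja_je^{-\mathrm ij\theta}$ and $\rho(\theta)=|1-e^{\mathrm i\theta}|$. Below, $\int$ denotes the average over $\theta\in[-\pi,\pi]$, and complex inner products are conjugate-linear in the first argument. Parseval's identity gives

$$[a,b]_t=\int\rho^t e^{\mathrm i\beta}\langle\hat a,\hat b\rangle,\qquad |\beta(\theta)|=\frac t2(\pi-|\theta|), \tag{4}$$

where $\beta$ is the argument of $(1-e^{\mathrm i\theta})^t$. Set $\|a\|_t^2=\int\rho^t\|\hat a\|^2$. For $0\le\epsilon<t$, Equation 4 implies

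$$\big|[a,b]_t\big|,\ \big|[b,a]_t\big|\le\|a\|_{t-\epsilon}\|b\|_{t+\epsilon},\qquad [a,a]_t\ge\cos(\pi t/2)\,\|a\|_t^2. \tag{5}$$

Finally, let $\mathbf 1$ be the indicator of at most $2J$ consecutive integers. Then $|\hat{\mathbf 1}(\theta)|\le\min(2J,\pi/|\theta|)$, and integrating gives

$$\|\mathbf 1\|_t^2\le C_t\,J^{1-t}. \tag{6}$$

### A.4. Proof of the Upper Bounds in Theorem 3.3

Let $\|f\|=1$. Abbreviate $S_j=n_j\Lambda$, and write $N_j$ for $N_{n_j}$. Put $Q_j=N_j-\delta I$. Then $S_j\succeq0$ increases with $j$, and $Q_j$ decreases between $I$ and $0$.

**Step 1: a variational expression.** For $\eta\in\{-1,0,1\}$, let

$$\Phi_j^\eta=\min_u\ \langle u,S_ju\rangle+\langle u-\eta f,N_j(u-\eta f)\rangle-2\langle f,u\rangle .$$

Explicitly,

$$\Phi_j^\eta=\eta^2\langle f,N_jf\rangle-\big\langle f+\eta N_jf,\,(S_j+N_j)^{-1}(f+\eta N_jf)\big\rangle,$$

so $|\Phi_j^\eta|\le C_\delta$. Since $I-T_{n_j}=N_j(S_j+N_j)^{-1}$,

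$$\Phi_j^{-1}-\Phi_j^{1}=4\big(1-\mathcal L_{n_j}(f)\big). \tag{7}$$

Fix $\eta$, let $u_j$ be the minimizer, and set

$$w_j=u_j-\eta f,\qquad z_j=Q_jw_j,\qquad y_j=w_j-z_j,\qquad F_j=f .$$

Extend these five sequences by zero outside $0\le j\le J$. Extend $S_j$ and $Q_j$ by their endpoint values. The optimality condition then reads, at every index,

$$Su=F-\delta w-z,\qquad u=w+\eta F. \tag{8}$$

**Step 2: two positive terms.** For $j<l$, the summand in Equation 3 for $[Su,u]_t$ is at least $\langle u_j-u_l,S_j(u_j-u_l)\rangle$. Hence $[Su,u]_t\ge0$.

Write $\Delta=Q_j-Q_l\succeq0$. Expanding the corresponding summand for $[y,z]_t$ gives

$$R_{jl}=\langle w_j,\Delta w_j\rangle+\langle w_j-w_l,Q_l(w_j-w_l)\rangle-\|z_j-z_l\|^2. \tag{9}$$

Now $z_j-z_l=\Delta w_j+Q_l(w_j-w_l)$. The row operator $(\Delta^{1/2},Q_l^{1/2})$ is a contraction, because $\Delta+Q_l\preceq I$. Therefore $R_{jl}\ge0$, and

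$$[y,z]_t\ge\frac t2\sum_jR_{j,j+1}\ge0. \tag{10}$$

Substituting Equation 8 into $[Su,u]_t\ge0$ and rearranging, we obtain

$$\mathcal Q_t+[y,z]_t\ \le\ [F,w]_t+\eta[F,F]_t-\eta[\delta w+z,F]_t, \tag{11}$$

where $\mathcal Q_t=\delta[w,w]_t+[z,z]_t+[z,w]_t-[w,z]_t$.

**Step 3: the critical order.** Let $\sigma=1-\nu$, so that $\tan(\pi\sigma/2)=\sqrt\delta$. By Equation 4,

$$\mathcal Q_t\ge\int\rho^t\Big(\cos\beta\,\big(\delta\|\hat w\|^2+\|\hat z\|^2\big)-2|\sin\beta|\,\|\hat w\|\,\|\hat z\|\Big).$$

Using $2\|\hat w\|\|\hat z\|\le\delta^{-1/2}(\delta\|\hat w\|^2+\|\hat z\|^2)$, we get

$$\mathcal Q_t\ge\int\rho^t\,\frac{\sin(\pi\sigma/2-|\beta|)}{\sin(\pi\sigma/2)}\,\big(\delta\|\hat w\|^2+\|\hat z\|^2\big). \tag{12}$$

First take $t=\sigma-\epsilon$, where $\epsilon=\frac12\min(\sigma,\nu)$. The ratio of sines is then at least $c_\delta$. With $X=\|w\|_t+\|z\|_t$, Equations 5 and 10–12 give $X^2\le C_\delta(X\|F\|_t+\|F\|_t^2)$. By Equation 6,

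$$\|w\|_{\sigma-\epsilon}+\|z\|_{\sigma-\epsilon}\le C_\delta J^{(\nu+\epsilon)/2}. \tag{13}$$

Next take $t=\sigma$. Equation 6 gives $\|F\|_{\sigma+\epsilon}\le C_\delta J^{(\nu-\epsilon)/2}$ and $\|F\|_\sigma^2\le C_\delta J^\nu$. By Equations 5 and 13, the right side of Equation 11 is at most $C_\delta J^\nu$.

The ratio of sines is now $\sin(\sigma|\theta|/2)/\sin(\sigma\pi/2)$. By concavity it is at least $|\theta|/\pi\ge\rho/\pi$. Since $\rho^{1+\sigma}\ge\rho^2/2$, Equations 10–12 and Parseval's identity yield

$$\sum_j\Big(\|w_{j+1}-w_j\|^2+\|z_{j+1}-z_j\|^2+R_{j,j+1}\Big)\le C_\delta J^\nu. \tag{14}$$

**Step 4: conclusion.** When $\eta=0$, we have $f-T_{n_j}f=\delta w_j+z_j$. Equation 14 therefore bounds $M_\delta(J)$.

For $B_\delta(J)$, use $u_{j+1}$ as a trial point in the $j$th minimization, for $0\le j<J$. Since $S_j\preceq S_{j+1}$, Equation 9 gives

$$\begin{aligned}
\Phi_j^\eta-\Phi_{j+1}^\eta&\le\langle w_{j+1},(Q_j-Q_{j+1})w_{j+1}\rangle\\
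&\le2R_{j,j+1}+2\|z_{j+1}-z_j\|^2+2\|w_{j+1}-w_j\|^2 .
\end{aligned}$$

The decreases of $\Phi^\eta$ thus sum to at most $C_\delta J^\nu$. As $\Phi^\eta$ is bounded, its total variation is also at most $C_\delta J^\nu$. Equation 7 transfers this bound to $\mathcal L_{n_j}(f)$. ∎

## B. Proofs: Extremal Examples

### B.1. Proof of Proposition 4.1 (Realization)

Choose orthonormal coordinates $E=\mathbb R^m$ in which $U_j$ is spanned by the coordinates in a set $I_j$, with $I_0\subseteq\dots\subseteq I_J$.

An input is a triple $x=(i,l,s)$. The type $i$ is uniform on $\{1,\dots,m\}$. Given $i$, the bucket $l$ is uniform on $\{1,\dots,L_i\}$. The sign $s=\pm1$ is uniform and independent of both. Define

$$K(x,x')=(1-\alpha)\,\mathbf 1[i=i',\,l=l']+ss'\,\Gamma_{ii'},\qquad
\Gamma=\sum_{k=0}^J\epsilon_kP_{V_k},\qquad (\iota F)(x)=\sqrt m\,sF_i .$$

Here $P_{V_k}$ is the orthogonal projection onto $V_k$, the $\epsilon_k$ are positive, and $\sum_k\epsilon_k\le\alpha<1$. Thus $K$ is a kernel with $K(x,x)\le1$. By symmetry among buckets, $T_n\iota F$ depends only on $(i,s)$.

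**The idealized model at stage $j$.** Set $\epsilon_k=0$ for $k>j$. For types outside $I_j$, draw the bucket uniformly from $[0,1]$, so that such buckets almost surely never repeat.

For these types, the first term of $K$ only adds $1-\alpha$ to the diagonal of the Gram matrix. The predictor is therefore a weighted ridge regression. Its weights are $1/\delta$ for types in $I_j$ and $1/(\tau-\alpha)$ for the others. Its hypothesis space is finite-dimensional and independent of $n$: it is spanned by $\iota V_j$ and the bucket indicators of the types in $I_j$.

By the law of large numbers, the predictor for the target $f=\iota F$ converges almost surely to the weighted $L^2$ projection of $f$ onto this space. Bucket indicators are even in $s$, so they are orthogonal to $\iota E$ in the weighted inner product. The limit is thus $\iota\,\Pi(V_j,U_j)F$, with $\tau$ replaced by $\tau-\alpha$.

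To pass to expectations, take $n+1$ i.i.d. points $D'$ and let $G=(K(D',D')+\delta I)^{-1}$. The leave-one-out residual at point $a$ is $(Gf(D'))_a/G_{aa}$. Since $\|G\|\le1/\delta$ and $G_{aa}\ge1/\tau$, exchangeability gives $\mathbb E\|f-\hat f\|^2\le\kappa^2\|f\|^2$. The predictors are therefore uniformly integrable, and their means converge to the same limit.

**Choice of parameters.** First choose $\alpha$ so that replacing $\tau$ by $\tau-\alpha$ changes each projection by at most $\epsilon/3$. Then proceed through $j=0,\dots,J$.

Once $\epsilon_0,\dots,\epsilon_j$ and the $L_i$ for $i\in I_j$ are fixed, the stage-$j$ idealized model is determined. Choose $n_j$, larger than all earlier sample sizes, so that its mean operator on $\iota E$ is within $\epsilon/3$ of its limit.

At this fixed sample size, the actual mean operator tends to the idealized one as the remaining $\epsilon_k\to0$ and the remaining $L_i\to\infty$. Indeed, predictions are bounded and continuous in $\Gamma$. Moreover, the probability that a bucket of a remaining type repeats among the training and test points tends to zero.

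Restrict the remaining parameters so that this last error is at most $\epsilon/3$. Each parameter receives finitely many restrictions, all requiring it to be sufficiently small (for $\epsilon_k$) or sufficiently large (for $L_i$). They can therefore all be met. ∎

### B.2. Sharpness in Theorem 3.2

Take $E=\mathbb R^2$, $U=\operatorname{span}\{(0,1)\}$ and $V=\operatorname{span}\{(\sqrt\tau,\sqrt\delta)\}$. Then

$$\Pi(V,U)=\frac12\begin{pmatrix}1&\sqrt\kappa\\1/\sqrt\kappa&1\end{pmatrix}.$$

Note that $\gamma=(\sqrt\kappa+1/\sqrt\kappa)/2$. For $F=(1,\pm1)/\sqrt2$ we get $\langle F,\Pi F\rangle=(1\pm\gamma)/2$, and $\iota F$ is $\pm1$-valued. The matrix $I-\Pi$ has rank one and Frobenius norm $\gamma$, so its operator norm is $\gamma$. Apply Proposition 4.1 with $J=0$. ∎

### B.3. Proof of the Lower Bounds in Theorem 3.3

**Step 1: a Gram matrix.** Let $A$ be the $J\times J$ lower triangular Toeplitz matrix whose first column lists the first $J$ Taylor coefficients of $(1-\zeta)^\nu$. Then $A_{ii}=1$ and $\xi^{\mathsf T}A\chi=[\chi,\xi]_\nu$ for $\xi,\chi\in\mathbb R^J$. Because $\cos(\pi\nu/2)=\kappa^{-1/2}$, Equation 5 gives

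$$\kappa\,\xi^{\mathsf T}A\xi+\chi^{\mathsf T}A\chi-2\xi^{\mathsf T}A\chi\ \ge\ \big(\kappa^{1/4}\|\xi\|_\nu-\kappa^{-1/4}\|\chi\|_\nu\big)^2\ge0 .$$

Hence there are vectors $a_1,\dots,a_J,b_1,\dots,b_J\in\mathbb R^{2J}$ with

$$\langle a_i,a_k\rangle=\tfrac\kappa2(A_{ik}+A_{ki}),\qquad\langle b_i,b_k\rangle=\tfrac12(A_{ik}+A_{ki}),\qquad\langle a_i,b_k\rangle=-A_{ik}.$$

Put $p_i=\delta a_i+\tau b_i$ and $q_i=a_i+b_i$. Using $\delta\kappa=\tau$ and $\tau-\delta=1$, we find

$$\langle p_i,q_k\rangle=A_{ik},\qquad\|q_i\|^2=\kappa-1=1/\delta .$$

In particular, $a_i\perp b_k$ and $p_i\perp q_k$ whenever $i<k$.

**Step 2: two chains.** For $0\le j\le J$, set

$$U_j=\operatorname{span}\{a_i:i\le j\},\qquad V_j=\operatorname{span}\{p_i:i\le j\},\qquad w_j=\sum_{i\le j}a_i-\sum_{i>j}b_i .$$

Let $h=\tau w_0$ and $g=w_J$. Their squared norms are $\tau^2\,\mathbf 1^{\mathsf T}A\mathbf 1$ and $\kappa\,\mathbf 1^{\mathsf T}A\mathbf 1$. By Equations 5 and 6,

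$$\|h\|^2+\|g\|^2\le C_\delta J^{1-\nu}. \tag{15}$$

The two orthogonality relations give

$$N^{U_j}w_j-h=\sum_{i\le j}p_i\in V_j,\qquad w_j-g=-\sum_{i>j}q_i\in V_j^\perp .$$

These are the optimality conditions, at $(V,U)=(V_j,U_j)$, for the problem

$$\Psi_{h,g}(V,U)=\min_{w\in g+V^\perp}\ \langle w,N^Uw\rangle-2\langle h,w\rangle .$$

The minimizer is unique and linear in $(h,g)$. Thus $w_j=w_j^h+w_j^g$, where the two summands solve the problems with data $(h,0)$ and $(0,g)$. Since $w_j-w_{j-1}=q_j$, at least one of these two sequences, which we call $v_j$, satisfies

$$\sum_{j=1}^J\|v_j-v_{j-1}\|^2\ge\frac J{4\delta}. \tag{16}$$

Let $\Psi$ denote the value of the corresponding problem.

**Step 3: alternating enlargements.** Follow the path of $2J$ steps

$$(V_0,U_0),\ (V_1,U_0),\ (V_1,U_1),\ (V_2,U_1),\ \dots,\ (V_J,U_J). \tag{17}$$

Let $v'$ be the minimizer at $(V_j,U_{j-1})$. It is feasible for both neighboring problems, and the objective at $(V_j,U_{j-1})$ is at least as large as both neighboring objectives. Strong convexity therefore gives

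$$\Psi(V_j,U_{j-1})-\Psi(V_k,U_k)\ge\delta\|v'-v_k\|^2\qquad(k=j-1,\ j).$$

These two changes sum to at least $\frac\delta2\|v_j-v_{j-1}\|^2$. By Equation 16, $\Psi$ has total variation at least $J/8$ along the path.

Rescale the relevant vector, $h$ or $g$, to unit length. The value $\Psi$ is quadratic in that vector, so by Equation 15 its total variation is now at least $c_\delta J^\nu$.

**Step 4: conversion to learnability.** Adjoin a unit vector $o$ orthogonal to $\mathbb R^{2J}$, and leave the spaces $U_j$ unchanged. Then $N^Uo=\tau o$ throughout. Let $\operatorname{dist}$ denote distance in the norm defined by $(N^U)^{-1}$. For any subspace $V'$, the normal equations give

$$\ell:=\langle o,\Pi(V',U)o\rangle=1-\tau\operatorname{dist}(o,V')^2. \tag{18}$$

*If the data are $(h,0)$*, put $\varphi=-\Psi=\operatorname{dist}(h,V)^2\in[0,1/\delta]$ and $V'=V+\mathbb R(o+h)$. Then

$$\operatorname{dist}(o,V')^2=\min_r\Big\{\frac{(1-r)^2}{\tau}+r^2\varphi\Big\},\qquad\text{so}\qquad\ell=\frac1{1+\tau\varphi}.$$

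*If the data are $(0,g)$*, put $\varphi=\Psi\in[0,\tau]$ and $V'=\{v-\langle g,v\rangle o:v\in V\}$. The orthogonal complement of $V'$ consists of the vectors $w+ro$ with $w\in rg+V^\perp$. By quadratic duality,

$$\operatorname{dist}(o,V')^2=\max_{u\perp V'}\big\{2\langle o,u\rangle-\langle u,N^Uu\rangle\big\}=\max_r\big\{2r-r^2(\tau+\varphi)\big\},$$

so $\ell=\varphi/(\tau+\varphi)$.

In both cases $V'$ increases with $V$. Also, $\ell\in[0,1]$ is a bi-Lipschitz function of $\varphi$, with constants depending only on $\delta$. Along the path in Equation 17, $\ell$ therefore has total variation at least $c_\delta J^\nu$. Its total increase and its total decrease are each at least $(c_\delta J^\nu-1)/2$.

By Equation 18, $\ell$ can increase only on steps that enlarge $V'$. On such a step, the Pythagorean theorem in the weighted norm bounds the increase by $\kappa\|\Pi_{\rm new}o-\Pi_{\rm old}o\|^2$.

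Apply Proposition 4.1 to this path with target $\iota o$, and let $\epsilon\to0$. We obtain

$$B_\delta(2J)\ge\frac{c_\delta J^\nu-1}{2},\qquad M_\delta(2J)\ge\frac{c_\delta J^\nu-1}{2\kappa}.$$

Both quantities are nondecreasing in their argument, so the lower bounds hold for all large $J$. Finally, $B_\delta(J)\le JB_\delta(1)$ and $M_\delta(J)\le JM_\delta(1)$ show that both are positive at $J=1$. Reducing $c_\delta$ covers the remaining values of $J$. ∎

### B.4. Proof of Corollary 3.4 (Counting Reversals)

A family of $m$ intervals with disjoint interiors has at most $2m$ endpoints. Theorem 3.3 gives $m\epsilon\le C_\delta(2m)^\nu$ in part (a). Together with the triangle inequality, it gives $m\epsilon^2\le C_\delta(2m)^\nu$ in part (b). These inequalities are the two stated bounds.

Suppose part (a) held with an exponent $p<1/(1-\nu)$. Since learnability is bounded, we may assume $p>1$. The $k$th largest fall along any sequence of sample sizes would then be $O(k^{-1/p})$. Summing would give $B_\delta(J)=O(J^{1-1/p})=o(J^\nu)$, contradicting Theorem 3.3. ∎
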